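\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Chat}{\hat{\mathcal{C}}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\qhat}{\hat{q}}
\newcommand{\pto}{\to_p}

\title{Efficiency of Leverage-Weighted Conformal Prediction\\ from Two Test Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage-weighted conformal prediction (LWCP) rescales split conformal residuals by a function of leverage. Its main efficiency theorem, due to Fadnavis (2026), says that a variance-stabilizing weight gives asymptotic conditional coverage with the same average width as the unweighted interval. The original proof approximates all calibration scores uniformly, applies the Glivenko--Cantelli theorem, and expands a scale-mixture quantile to second order. We replace these steps by counting the ranks of two test points. The count determines the limiting mean and variance of the noise probability below the conformal threshold, and both conclusions follow in a few lines. No law of large numbers and no density is needed. Conditional coverage is proved under the original hypotheses. Width parity is false as printed. We prove it under weaker forms of two conditions that the original proof uses without listing, and we show that neither can simply be omitted.
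\end{abstract}

\section{Introduction}

Split conformal prediction turns a fitted regression function into an interval with finite-sample marginal coverage \citep{papadopoulos2002,vovk2005,lei2018}. In its basic form, called vanilla CP below, the interval has the same width everywhere. \citet{fadnavis2026} lets the width depend on the leverage of the test point. The main justification is Theorem~3.4 of that paper: if the noise scale is a function of leverage, then dividing residuals by this scale gives asymptotic conditional coverage and leaves the average width asymptotically unchanged.

The original proof works on the calibration sample. It approximates every calibration score by a noise variable, passes to the limit of the empirical distribution, and deduces convergence of the threshold. The vanilla threshold is treated separately, through a Taylor expansion that needs a differentiable noise density (Theorem~3.5 there).

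We work at the test point. Let $\qhat$ be either threshold, and let $F$ be the distribution function of the absolute noise at leverage zero. One test point is covered with probability close to $\E F(\qhat)$, and two are both covered with probability close to $\E[F(\qhat)^2]$. Exchangeability gives these two probabilities exactly, and they tend to $1-\alpha$ and $(1-\alpha)^2$. Hence $F(\qhat)\to1-\alpha$ in mean square, which yields both parts of the theorem.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Short proof (Theorem~\ref{thm:main}).} One argument handles both thresholds, and no calibration score is approximated. It also shows that coverage converges conditionally on all the data and on the full test feature.
\item \textbf{Correct hypotheses (Proposition~\ref{prop:sharp}).} Width parity can fail if the noise scale is not integrable or the noise quantile is not unique. The original proof excludes both cases implicitly (Remark~\ref{rem:implicit}).
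\item \textbf{Extensions (Propositions~\ref{prop:flat} and~\ref{prop:mean}).} Uniqueness of the quantile is unnecessary for all but extremely unbalanced splits. Under second-moment conditions, parity also holds after averaging over the data.
\end{enumerate}

\subsection{Related Work}

\paragraph{Efficiency of conformal prediction.} \citet{lei2018} show that split conformal bands approach an oracle band when the predictor is consistent. \citet{sesia2020} adapt that proof to quantile regression: they separate well and badly fitted calibration points and compare empirical quantiles. \citet[Chapter~5]{angelopoulos2024} treat general consistent scores. We borrow the comparison of Sesia and Cand\`es for Proposition~\ref{prop:flat}, but not for the main theorem.

\paragraph{Pivotal scores.} A score whose law does not depend on the feature gives conditional coverage \citep{dewolf2023}. For i.i.d.\ data, \citet[Lemma~1]{laplante2026} bounds the conditional coverage gap by the Kolmogorov distance between the conditional and marginal laws of the score. That bound offers another short route to conditional coverage, although by itself it does not compare widths.

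\paragraph{Ranks and leverage.} Our ingredients are known. For i.i.d.\ data, Lemma~\ref{lem:rank} gives the first two moments of the Beta law of coverage \citep{wilks1941,vovk2012}; see \citet{marques2025} for exchangeable data. Using two copies to show that a random distribution function concentrates is a device familiar from permutation tests \citep{hoeffding1952}. The computation behind~\eqref{eq:lev} appears in \citet[Section~2.2]{mourtada2022}. What we add is the observation that these facts suffice for the efficiency theorem. We prove each in the form needed.

\section{Leverage-Weighted Intervals}

\paragraph{Setup.} The raw features form an exchangeable sequence in $\R^p$, for example an i.i.d.\ one. The first $n$ observations, denoted $\cD$, consist of a training set $\cD_1$ of size $n_1$ and a calibration set $\cD_2$ of size $n_2$. Observation $n+1$ is the test point. Observation $n+2$ is used only in the proof.

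As in \citet{fadnavis2026}, $X_i$ is the $i$th feature after standardization by training statistics. Thus the columns of the training design $\bX_1$ have mean zero and squared norm $n_1$. We take $\bX_1^\top\bX_1$ to be invertible and write
\[
h(x)=x^\top(\bX_1^\top\bX_1)^{-1}x,\qquad H=h(X_{n+1}).
\]
The predictor $\fhat(x)=x^\top\hat\beta$ is computed from $\cD_1$. Fix $\alpha\in(0,1)$, put $k=\lceil(1-\alpha)(n_2+1)\rceil$, and let $n_2$ be large enough that $k\le n_2$. Convergence in probability is written $\pto$.

\begin{definition}[Scores and intervals]
A measurable weight $w:[0,\infty)\to(0,\infty)$ defines scores $R_i^w=|Y_i-\fhat(X_i)|\,w(h(X_i))$. Let $\qhat_w$ be the $k$th smallest calibration score, and set
\[
\Chat_n^w(x)=\{y:|y-\fhat(x)|\,w(h(x))\le\qhat_w\}.
\]
\end{definition}

This interval has length $2\qhat_w/w(h(x))$, and it does not change if $w$ is multiplied by a constant. Vanilla CP is the case $w\equiv1$.

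\section{Theoretical Results}

\subsection{Finite-Sample Coverage of One and Two Points}

\begin{lemma}[Rank count]\label{lem:rank}
If the calibration and test scores are exchangeable and almost surely distinct given $\cD_1$, then
\[
\Prob(R^w_{n+1}\le\qhat_w\mid\cD_1)=\frac{k}{n_2+1},\qquad
\Prob(R^w_{n+1}\le\qhat_w,\ R^w_{n+2}\le\qhat_w\mid\cD_1)=\frac{k(k+1)}{(n_2+1)(n_2+2)}.
\]
\end{lemma}

\begin{proof}
The first event says that one specified score is among the $k$ smallest of $n_2+1$ scores. The second says that two specified scores are among the $k+1$ smallest of $n_2+2$. All orderings are equally likely.
\end{proof}

The first identity is the usual marginal guarantee \citep[Theorem~3.1]{fadnavis2026}. If ties can occur, breaking them at random shows that it holds with $\ge$.

\subsection{Efficiency Under Heteroscedasticity}

The first two assumptions are those of the original theorem.

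\begin{assumption}[Scale family]\label{asm:model}
The responses are $Y_i=X_i^\top\beta^*+\sigma\sqrt{g(h(X_i))}\,\eta_i$ with $\sigma>0$. The $\eta_i$ are i.i.d., have mean zero and variance one, and are independent of the features. The function $g$ is continuous and strictly increasing on $[0,\infty)$, and $g(0)>0$.
\end{assumption}

\begin{assumption}[Regularity]\label{asm:reg}
The dimension $p$ is fixed and $n_1,n_2\to\infty$. Further, (a)~$\|\hat\beta-\beta^*\|=O_p(n_1^{-1/2})$; (b)~the empirical law of the leverages has a weak limit $F_h$; (c)~$\eta_1$ has a continuous distribution function.
\end{assumption}

Put
\[
s(h)=\sqrt{g(h)/g(0)}\ge1,\qquad Z_i=\sigma\sqrt{g(0)}\,|\eta_i|,\qquad \mu_n=\E[s(H)\mid\cD].
\]
The variance-stabilizing weight $1/\sqrt g$ is a constant multiple of $w^*=1/s$, so we use $w^*$. Let $F$ be the distribution function of $Z_i$. Being continuous, it is uniformly continuous, so
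\[
\omega(\delta)=\sup_y\{F(y+\delta)-F(y)\}\to0\qquad\text{as }\delta\downarrow0.
\]

The next assumption concerns widths only. The original proof relies on stronger forms of both of its parts (Remark~\ref{rem:implicit}).

\begin{assumption}[Width conditions]\label{asm:width}
(a)~$\mu_n\pto1$; (b)~the equation $F(q)=1-\alpha$ has only one solution.
\end{assumption}

We follow two conventions of the original proof. Conditioning on the typically null event $h(X_{n+1})=h$ means placing the test feature on that level set while $\cD$ keeps its law. Expected widths are averages over the test point; Proposition~\ref{prop:mean} averages over $\cD$ as well. Finally, let
\[
c_n(x)=\Prob\bigl(Y_{n+1}\in\Chat_n^{w^*}(x)\mid\cD,\ X_{n+1}=x\bigr).
\]
This is a probability over $\eta_{n+1}$ alone, so it is defined for every $x$.

\begin{theorem}[Efficiency]\label{thm:main}
Let Assumptions~\ref{asm:model} and~\ref{asm:reg} hold.
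\begin{enumerate}
\item \textbf{(Conditional coverage.)} For $F_h$-almost every $h$,
\[
\Prob\bigl(Y_{n+1}\in\Chat_n^{w^*}(X_{n+1})\mid h(X_{n+1})=h\bigr)\to1-\alpha.
\]
Moreover, $c_n(X_{n+1})\to1-\alpha$ in $L^1$, and $\sup_{h(x)\le t_n}|c_n(x)-(1-\alpha)|\to0$ in $L^1$ whenever $0\le t_n\to0$.
\item \textbf{(Width parity.)} If Assumption~\ref{asm:width} also holds, then
\[
W_n:=\frac{\E\bigl[|\Chat_n^{w^*}(X_{n+1})|\bigm|\cD\bigr]}{\E\bigl[|\Chat_n^{1}(X_{n+1})|\bigm|\cD\bigr]}\pto1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: A test score is close to its noise variable.}
Consider the matrix with rows $(1,X_i^\top)$ for $i\in\cD_1\cup\{n+1\}$. Standardization does not change its column space, so the diagonal entries of its hat matrix are exchangeable. They sum to $p+1$. By the Sherman--Morrison formula the last entry is $u/(1+u)$, where $u=1/n_1+H\ge H$. Therefore
\begin{equation}\label{eq:lev}
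\E\frac{H}{1+H}\le\frac{p+1}{n_1+1},
\end{equation}
and $H\pto0$.

Let $B=\|\bX_1(\hat\beta-\beta^*)\|\le\sqrt{n_1p}\,\|\hat\beta-\beta^*\|=O_p(1)$. Since $s\ge1$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:score}
|R_i^{w^*}-Z_i|\le|X_i^\top(\hat\beta-\beta^*)|\le B\sqrt{h(X_i)}.
\end{equation}
Also $R^1_{n+1}=s(H)R^{w^*}_{n+1}$ and $s(H)\pto1$. Hence $R^w_{n+1}-Z_{n+1}\pto0$ for both $w=w^*$ and $w=1$. By symmetry the same holds at index $n+2$.

\emph{Step 2: Two moments.}
Fix either weight. The variables $Z_{n+1}$, $Z_{n+2}$ and $\qhat_w$ are independent. For $j\in\{n+1,n+2\}$ and any $\delta>0$, the events $\{R_j^w\le\qhat_w\}$ and $\{Z_j\le\qhat_w\}$ differ with probability at most
\[
\Prob(|R_j^w-Z_j|>\delta)+\Prob(|Z_j-\qhat_w|\le\delta)\le o(1)+\omega(2\delta).
\]
As $\delta$ is arbitrary, they differ with probability $o(1)$. The calibration and test scores are exchangeable given $\cD_1$, and continuity of the noise rules out ties. Replacing $R^w_j$ by $Z_j$ in Lemma~\ref{lem:rank} therefore gives
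\[
\E F(\qhat_w)\to1-\alpha,\qquad \E\bigl[F(\qhat_w)^2\bigr]\to(1-\alpha)^2.
\]
Consequently
\begin{equation}\label{eq:key}
F(\qhat_w)\to1-\alpha\quad\text{in }L^2,\qquad w\in\{w^*,1\}.
\end{equation}

\textbf{Part 1.} By~\eqref{eq:score}, $c_n(x)$ lies between the two values $F\bigl(\qhat_{w^*}\pm B\sqrt{h(x)}\bigr)$. So for every $x$,
\[
|c_n(x)-(1-\alpha)|\le|F(\qhat_{w^*})-(1-\alpha)|+\omega\bigl(B\sqrt{h(x)}\bigr).
\]
Both $L^1$ claims follow from~\eqref{eq:key} and bounded convergence. The training leverages sum to $p$ and each calibration leverage has the law of $H$, so $F_h$ is the point mass at zero. The claim for $F_h$-almost every $h$ is thus the case $t_n=0$.

\textbf{Part 2.} The solution $q$ in Assumption~\ref{asm:width}(b) is positive because $F(0)=0$. Since it is unique and $F$ is monotone, \eqref{eq:key} gives $\qhat_{w^*}\pto q$ and $\qhat_1\pto q$. Hence
\begin{equation}\label{eq:ratio}
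W_n=\mu_n\,\qhat_{w^*}/\qhat_1=(1+o_p(1))\,\mu_n,
\end{equation}
and Assumption~\ref{asm:width}(a) completes the proof.
\end{proof}

By Jensen's inequality, Part~1 also gives $\Prob(Y_{n+1}\in\Chat_n^{w^*}(X_{n+1})\mid H)\to1-\alpha$ in $L^1$. This form needs no convention about null events.

\begin{remark}[Comparison of hypotheses]\label{rem:implicit}
The original proof of width parity uses an expansion in which the density of $|\eta_1|$ is positive and differentiable at its $(1-\alpha)$-quantile. This implies Assumption~\ref{asm:width}(b). That proof also takes the coefficient of variation of $\sqrt{g(H)}$ to tend to zero. Chebyshev's inequality then gives $s(H)/\mu_n\pto1$, and $s(H)\pto1$ yields Assumption~\ref{asm:width}(a). If the coefficient is computed without conditioning on $\cD$, the same argument gives $\E\mu_n\to1$, which suffices because $\mu_n\ge1$. Theorem~\ref{thm:main} thus asks for nothing beyond what the original proof uses. By~\eqref{eq:ratio}, condition~(a) is also necessary for parity once (b) holds.
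\end{remark}

\subsection{Sharpness and Extensions}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:proofs}. We first show that width parity cannot be proved from the printed hypotheses alone, and that Part~1 does not extend to every $h$.

\begin{proposition}[Counterexamples]\label{prop:sharp}
Each of the following can occur under Assumptions~\ref{asm:model} and~\ref{asm:reg}.
\begin{enumerate}
\item Assumption~\ref{asm:width}(b) holds and $W_n=\infty$ almost surely for every $n$.
\item Assumption~\ref{asm:width}(a) holds and $W_n$ does not tend to $1$ in probability.
\item At every fixed $h>0$, the conditional coverage has limit superior below $1-\alpha$.
\end{enumerate}
In the first two cases, parity also fails for widths averaged over $\cD$.
\end{proposition}

The second example needs a calibration set far larger than the training set. It cannot arise when the data are split in fixed proportions.

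\begin{proposition}[Non-unique quantiles]\label{prop:flat}
Let Assumptions~\ref{asm:model} and~\ref{asm:reg} hold with $n_2=o(n_1^2)$. Then $\qhat_{w^*}/\qhat_1\pto1$. In particular, $W_n\pto1$ if and only if $\mu_n\pto1$.
\end{proposition}

Assumption~\ref{asm:reg}(a) controls no moment of $\hat\beta$, so widths averaged over $\cD$ need not be finite. Second moments are enough.

\begin{proposition}[Unconditional widths]\label{prop:mean}
Let Assumptions~\ref{asm:model} and~\ref{asm:reg} hold, together with either Assumption~\ref{asm:width}(b) or $n_2=o(n_1^2)$. If $\E g(H)\to g(0)$ and $\E|X_{n+1}^\top(\hat\beta-\beta^*)|^2=O(1)$, then
\[
\E|\Chat_n^{w^*}(X_{n+1})|\,\big/\,\E|\Chat_n^1(X_{n+1})|\to1.
\]
\end{proposition}

\begin{remark}[Gaussian features]\label{rem:gauss}
For i.i.d.\ nondegenerate Gaussian features, the mean of the inverse Wishart law gives $\E H=(1+1/n_1)\,p/(n_1-p-2)\to0$. With $g(h)=1+h$ it follows that $\E g(H)\to g(0)$, and hence $\mu_n\pto1$. Training leverages are at most $1$, so least squares satisfies $\E|X_{n+1}^\top(\hat\beta-\beta^*)|^2\le\sigma^2g(1)\,\E H$. All our additional conditions therefore hold in the ``textbook'' Gaussian model of \citet{fadnavis2026}.
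\end{remark}

\section{Conclusion}

The efficiency theorem for LWCP follows from the rank argument behind marginal validity, applied once to one test point and once to two. The two counts give~\eqref{eq:key} for the weighted and the vanilla threshold alike. Conditional coverage then comes from continuity of $F$, and width parity from inverting $F$ at one point. The first conclusion holds under the original hypotheses. The second needs conditions that were implicit in the original proof.

\appendix

\section{Proofs of the Supplementary Results}\label{app:proofs}

\subsection{Counterexamples}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
Take $p=1$, $\sigma=1$, $\beta^*=0$, and i.i.d.\ standard normal raw features. Then $h(x)=x^2/n_1$, and $X_{n+1}$ is a nondegenerate normal variable given $\cD$.

\textbf{Part 1.} Let $\hat\beta=0$, $g(h)=e^{h^2}$, and let $\eta_1$ be standard normal. Then $s(H)=\exp(X_{n+1}^4/(2n_1^2))$, so $\mu_n=\infty$. Both thresholds are positive and finite almost surely. Hence $W_n=\infty$ and $\E|\Chat_n^{w^*}(X_{n+1})|=\infty$.

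\textbf{Part 2.} Let $\hat\beta=0$ and $g(h)=1+h$. By Remark~\ref{rem:gauss}, $\E s(H)\to1$ and $\mu_n\pto1$. Choose a bounded, symmetric, continuous noise law of variance one such that $\{F=1-\alpha\}=[a,b]$ with $0<a<b$.

The weighted scores are exactly the $Z_i$. The number of calibration scores that are at most $a$ is $\mathrm{Bin}(n_2,1-\alpha)$, so the central limit theorem gives $\Prob(\qhat_{w^*}\le a)\to1/2$.

Given $\cD_1$, the vanilla calibration scores are i.i.d. Each is at most $b$ with probability $\E[F(b/s(H))\mid\cD_1]$. This is strictly less than $1-\alpha$, because $s(H)$ is at least $1$ and is unbounded. For fixed $n_1$, the law of large numbers and bounded convergence now give $\Prob(\qhat_1>b)\to1$ as $n_2\to\infty$. Choose $n_2\ge n_1$ so large that this probability exceeds $1-1/n_1$. Along this sequence,
\[
\liminf\Prob\bigl(W_n\le(a/b)\mu_n\bigr)\ge1/2,
\]
so $W_n$ does not tend to $1$.

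For the averaged widths, note that $\qhat_{w^*}$ is bounded and independent of $H$. By~\eqref{eq:key}, $\Prob(\qhat_{w^*}>b+\delta)\to0$ for every $\delta>0$. Thus
\[
\limsup\E[\qhat_{w^*}s(H)]\le(a+b)/2<b\le\liminf\E\qhat_1.
\]

\textbf{Part 3.} Let $g(h)=1+h$, let $\eta_1$ be standard normal, and use least squares, $\hat\beta=n_1^{-1}\sum_{i\in\cD_1}X_iY_i$. Training leverages lie in $[0,1]$. So given the training features, $\hat\beta$ is centered normal with variance in $[1/n_1,2/n_1]$, and Assumption~\ref{asm:reg}(a) holds.

Place the test feature at $x=\pm\sqrt{n_1h}$. Its weighted score is $|\eta_{n+1}-x\hat\beta/\sqrt{1+h}|$. Given the training features, this is the absolute value of a centered normal variable with variance at least $v=1+h/(1+h)>1$. By~\eqref{eq:key}, $\qhat_{w^*}\pto q=F^{-1}(1-\alpha)$. The coverage therefore has limit superior at most $F(q/\sqrt v)<1-\alpha$.
\end{proof}

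\subsection{Non-Unique Quantiles}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:flat}}]
Put $t=(\sqrt{n_2}/n_1)^{1/2}$, so that $t\to0$. Let $N$ count the calibration points with leverage above $t$. By~\eqref{eq:lev} and Markov's inequality,
\[
\E N\le n_2(1+1/t)(p+1)/n_1=(p+1)(t^2+t)\sqrt{n_2},
\]
so $N=o_p(\sqrt{n_2})$. In particular, $1\le k-N\le k+N\le n_2$ with probability tending to one. We work on this event.

Let $Z_{(j)}$ be the order statistics of $(Z_i)_{i\in\cD_2}$. We claim that
\begin{equation}\label{eq:sandwich}
Z_{(k-N)}-B\sqrt t\ \le\ \qhat_{w^*}\ \le\ \qhat_1\ \le\ s(t)\bigl(Z_{(k+N)}+B\sqrt t\bigr).
\end{equation}
At least $k-N$ calibration points of leverage at most $t$ have $R_i^{w^*}\le\qhat_{w^*}$, and \eqref{eq:score} gives the first inequality. The second holds because $R_i^1=s(h(X_i))R_i^{w^*}\ge R_i^{w^*}$. At least $k$ calibration points of leverage at most $t$ have $Z_i\le Z_{(k+N)}$, and \eqref{eq:score} gives the third.

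Write $\{F=1-\alpha\}=[a,b]$ with $0<a\le b$, and fix $\delta\in(0,a)$. Since $F(a-\delta)<1-\alpha<F(b+\delta)$, the law of large numbers places both $Z_{(k\pm N)}$ in $[a-\delta,b+\delta]$ with probability tending to one. Almost surely no $Z_i$ lies in $(a,b)$. The two order statistics then differ by at most $\delta$, unless $Z_{(k-N)}\le a<Z_{(k+N)}$.

That exception forces the $\mathrm{Bin}(n_2,1-\alpha)$ variable $\#\{i\in\cD_2:Z_i\le a\}$ to lie within $N$ of $k$. Its probability tends to zero by the central limit theorem, because $N=o_p(\sqrt{n_2})$. As $\delta$ is arbitrary, the ratio of the two ends of~\eqref{eq:sandwich} tends to $1$ in probability. Hence $\qhat_{w^*}/\qhat_1\pto1$. The last claim follows from $W_n=\mu_n\qhat_{w^*}/\qhat_1$.
\end{proof}

\subsection{Unconditional Widths}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mean}}]
At least $n_2-k+1$ vanilla calibration scores are at least $\qhat_1$, and $(n_2-k+1)/n_2\to\alpha$. Therefore
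\[
\E\qhat_1^2\le\frac{n_2}{n_2-k+1}\Bigl(\sigma^2\E g(H)+\E|X_{n+1}^\top(\hat\beta-\beta^*)|^2\Bigr)=O(1).
\]
The ratio $\qhat_{w^*}/\qhat_1$ lies in $[0,1]$. It tends to $1$ in probability, by the proof of Theorem~\ref{thm:main} or by Proposition~\ref{prop:flat}. Also $\E[(s(H)-1)^2]\le\E[s(H)^2]-1\to0$. Hence $T_n=s(H)\qhat_{w^*}/\qhat_1$ tends to $1$ in $L^2$. By Cauchy--Schwarz,
\[
\bigl|\E[\qhat_{w^*}s(H)]-\E\qhat_1\bigr|\le\bigl(\E\qhat_1^2\bigr)^{1/2}\bigl(\E[(T_n-1)^2]\bigr)^{1/2}\to0.
\]
Finally, $\E\qhat_1$ is bounded away from zero by~\eqref{eq:key}, since $F$ is continuous and $F(0)=0$. Dividing by $\E\qhat_1$ gives the result.
\end{proof}

\end{document}
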